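# Universal Sign Hacking: $n+2$ Auxiliary Variables Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Yang (2026) showed that, for a given data set, a large enough pool of auxiliary variables is likely to contain one whose inclusion produces any desired pattern of coefficient signs. We reverse the quantifiers. How small can a pool be if it is fixed in advance and must work for *every* data set, when any subset of it may be included? For one regressor and a large sample size $n$, the answer is exactly $n+2$. Every pool of $n+1$ variables leaves a data set with correlation $0.7$ whose coefficient is positive in all specifications. Some pool of $n+2$ variables drives the coefficient of every data set with correlation bounded away from $\pm1$ close to any prescribed value, with an arbitrarily small standard error. For $q$ regressors the minimal size lies between $n+q+1$ and $n+3q+4$, and whitened Gaussian noise attains the upper bound.

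## 1 Introduction

### 1.1 Signs and the choice of controls

Many empirical conclusions rest on the sign of a regression coefficient, and that sign depends on the controls. A natural safeguard is to register the candidate controls before the data are collected. This helps only if the registered list excludes some conclusions.

### 1.2 Sign change conditions for a given data set

Leamer (1975) showed that dropping a variable can reverse a sign only if that variable is more significant than the one of interest. Knaeble and Dutter (2017) characterized reversals through coefficients of determination and identified the reversal region of one added variable as an elliptical cone. Tsao, Perry and Cinelli (2024) found the least partial $R^2$ that can make an insignificant coefficient significant. All these conditions are relative to the observed outcome and regressor.

### 1.3 Searching a large pool

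Pham (2016) proved, for two-group designs, that an unlimited supply of nonsense covariates yields any desired result. Hu and Yang (2026) named the general practice *Sign Hacking with Auxiliary Variable Exploration* (SHAVE). They proved that, given the data, a random pool contains a variable producing any prescribed signs and large test statistics, with probability tending to one as the pool grows. They give no bound on the pool size and leave the joint use of several variables open. Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) bound the largest $t$-statistic over submodels for a Gaussian response. These guarantees concern one given or randomly drawn outcome.

### 1.4 Universal sign hacking

We ask for the smallest pool that delivers every conclusion on every data set, including data chosen by someone who has seen the pool. We know of no earlier work on this question.

With one auxiliary variable per specification, exponentially many candidates are needed (Section 4). With arbitrary subsets, fewer than $n$ cannot suffice, because the regressor may be orthogonal to all of them. We show that the necessary excess over $n$ is bounded independently of both $n$ and the required accuracy. It is exactly two for one regressor, and of order $q$ for $q$ regressors.

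A saturated fit has a negative coefficient exactly when the hyperplane spanned by its controls separates the outcome from the regressor. The problem is therefore related to tessellations of the sphere by independent random hyperplanes (Plan and Vershynin, 2013). Here, however, all hyperplanes are generated by the same few vectors, and we also require residual degrees of freedom.

Section 2 describes the geometry, Section 3 states the results, Section 4 discusses detection, and Section 5 concludes. Proofs are in the Appendix.

**Notations.** A pool is a matrix $V=(V_1,\dots,V_p)\in\mathbb R^{n\times p}$. For $S\subseteq[p]$, $M_S$ is the projection onto the orthogonal complement of the columns $V_S$. We write $\|\cdot\|_R$ for the Euclidean norm of the coordinates in $R$, and $\sigma_{\min}$ for the smallest singular value. Regressions have no intercept, and correlation means cosine. To include an intercept, work in the complement of the constant vector and replace $n$ by $n-1$.

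## 2 A geometric perspective on pools

Choosing controls is dual to choosing observations. The following lemma is a form of Gale (1956) duality. It links SHAVE to the data-dropping problem of Broderick, Giordano and Meager (2020).

**Lemma 2.1.** *Let $\bar G\in\mathbb R^{N\times m}$ have rank $m$, and put $n=N-m$. Let $U\in\mathbb R^{n\times N}$ have orthonormal rows and satisfy $U\bar G=0$. If the columns of $U$ form the pool, then for all $x\in\mathbb R^n$ and $S\subseteq[N]$,*
$$\|M_Sx\|=\min_{b\in\mathbb R^m}\|U^\top x-\bar Gb\|_{S^c}.$$

Thus the hacker keeps a set $R=S^c$ of rows in a regression with $m$ fixed covariates $g_i$, the rows of $\bar G$. To force the coefficient of $x$ towards $\alpha$, put $f=U^\top(y-\alpha x)$, choose a slope $\beta$, and keep rows in the thin slab where $f_i\approx\beta\cdot g_i$. The difficulty is to guarantee, for all data, that $U^\top x$ is not also nearly linear in $g_i$ on that slab. We use steep random slabs, forced through a few rows on which the data are large.

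Deleting a column from the pool forces the corresponding row to stay in $R$. If that row is short, it acts as a weak ridge penalty. The hacker can therefore use many covariates while only the unpenalized ones count towards $p-n$.

## 3 Universal SHAVE

Call $(Y,X)\in\mathbb R^n\times\mathbb R^{n\times q}$ *$\epsilon$-regular* if its columns have unit length and $\sigma_{\min}(Y,X)\ge\epsilon$. For $q=1$ this says that the correlation is at most $1-\epsilon^2$ in absolute value. Some such condition is needed, since no control changes the coefficient when $Y=X$.

**Definition 1.** A pool is *$(q,\epsilon)$-universal* if, for every $\epsilon$-regular $(Y,X)$ and every target $\alpha\in\mathbb R^q$ with $\|\alpha\|\le1/\epsilon$, there is a set $S$ such that $(X,V_S)$ has full column rank, $n-q-|S|\ge1/\epsilon$, and
$$\|M_S(Y-X\alpha)\|\le\epsilon\,\sigma_{\min}(M_SX).\tag{3.1}$$

**Remark 3.1.** Let $\hat\alpha_S$ be the coefficient of $X$ in the regression of $Y$ on $(X,V_S)$. By the Frisch–Waugh–Lovell theorem, (3.1) gives $\|\hat\alpha_S-\alpha\|\le\epsilon$ and standard errors at most $\epsilon^{3/2}$. For small $\epsilon$ we may take any $\alpha\in\{-1,1\}^q$. Then $\hat\alpha_S$ has that sign pattern, and every squared $t$-statistic and every $F$-statistic for coefficients of $X$ is at least $(1-\epsilon)^2\epsilon^{-3}$.

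With $n+1$ variables, even a bare reversal can be impossible.

**Theorem 3.1.** *Let $n\ge3$ and $p\le n+1$. For every pool there are unit vectors $x,y$ with $x^\top y\le2/3$ and $x^\top M_Sy\ge0$ for all $S$. Hence, for every $r\in(2/3,1)$, some data set with correlation $r$ has a positive coefficient in every specification in which the coefficient is defined.*

One more variable removes all protection.

**Theorem 3.2.** *There are pools $V^{(n)}\in\mathbb R^{n\times(n+2)}$ such that, for every $\epsilon>0$, $V^{(n)}$ is $(1,\epsilon)$-universal for all sufficiently large $n$.*

Taking $r=0.7$ and $\alpha=-1$ in Theorem 3.1 gives the exact answer.

**Corollary 3.2.1.** *For $0<\epsilon\le1/2$ and all sufficiently large $n$, the smallest $(1,\epsilon)$-universal pool has exactly $n+2$ variables.*

For several regressors we obtain the order of the excess, and the pool can be pure noise.

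**Theorem 3.3.** *Fix $q\ge1$.*

*(i) There is $\epsilon_q>0$ such that, for $\epsilon\le\epsilon_q$ and $n\ge q+2$, no pool with $p\le n+q$ is $(q,\epsilon)$-universal.*

*(ii) Let $W$ be an $n\times(n+3q+4)$ matrix of independent standard normal entries. For every $\epsilon>0$, the whitened pool $(WW^\top)^{-1/2}W$ is $(q,\epsilon)$-universal with probability tending to one as $n\to\infty$.*

**Remark 3.2.** Whitened noise cannot reach the size $n+2$. In Lemma 2.1, let $\bar G$ have two orthonormal columns and pairwise non-parallel rows. By averaging, some $g_i,g_j$ that span adjacent lines satisfy $\|g_i\|^2+\|g_j\|^2\le4/(n+2)$. The columns $U_i,U_j$ then have correlation $O(1/n)$. Yet for $i,j\in R=S^c$,
$$U_i^\top M_SU_j=-\frac{\sum_{k\in R}\det(g_i,g_k)\det(g_j,g_k)}{\det(\bar G_R^\top\bar G_R)},$$
and by adjacency the nonzero terms all have the same sign. So no specification reverses this pair. The penalized rows of Section 2 overcome the obstruction.

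## 4 Detecting universal SHAVE

Registering a universal pool excludes no conclusion. What exposes the hacker is the size of the reported model, as an elementary bound shows.

**Proposition 4.1.** *Let the pairs $(x_i,y_i)$ be independent standard bivariate normal with correlation $r\in(0,1)$. Fix a pool and $J$ specifications, each with at least $\nu$ residual degrees of freedom. The probability that one of them gives a negative coefficient is at most $J(1-r^2)^{\nu/2}$.*

In particular, a universal pool used one variable at a time must be exponentially large. If $p=n+O(1)$, specifications that keep $\delta n$ degrees of freedom fail on typical data once $(1-r^2)^\delta<1/4$. Against very strong correlations, a small universal pool must therefore use nearly $n$ controls. A registration should limit the number of controls included, as well as the list from which they come.

## 5 Conclusion

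A fixed list of $n+2$ auxiliary variables can supply every conclusion about one coefficient for every regular data set, and no shorter list can. For $q\ge2$ we have located the minimal size only between $n+q+1$ and $n+3q+4$. Our upper bounds use compactness and do not say how large $n$ must be for a given $\epsilon$. Closing that gap and finding a rate remain open.

# Appendix

Appendix A proves the duality and the lower bounds. Appendix B studies thin slabs. Appendices C and D prove the two upper bounds.

## A Duality and lower bounds

**Proof of Lemma 2.1.** We have $x-U\xi=U(U^\top x-\xi)$, and $\|U\zeta\|=\min_b\|\zeta-\bar Gb\|$ for every $\zeta$. Minimize over $\xi$ supported on $S$. ∎

**Proof of Theorem 3.1.** The first step adapts the classical fact that restriction does not increase the multiplier norm of a Hilbert function space (Agler and McCarthy, 2002). We use Lipschitz maps in place of multipliers.

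We may add columns until $p=n+1$. We may also assume general position. Indeed, only sets $S$ with independent columns matter, $M_S$ is continuous at such sets, and the conclusion passes to limits. After rescaling the columns, $\sum_iV_i=0$, so $V\xi$ determines $\xi$ up to an additive constant.

For a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$, let $\psi(\xi)$ be its coordinatewise image. Maximizing over all such $\psi$ and all $\xi$ with $\|V\xi\|=1$, put
$$A=\max\|V\psi(\xi)\|,\qquad B=\max\operatorname{dist}\big(V\psi(\xi),\mathbb R V\xi\big).$$
Now $\|M_SV\xi\|$ is the minimum of $\|V\xi'\|$ over all $\xi'$ that agree with $\xi$ off $S$. For such $\xi'$, the vectors $\psi(\xi')$ and $\psi(\xi)$ also agree off $S$. By homogeneity,
$$\|M_SV\psi(\xi)\|\le A\,\|M_SV\xi\|\quad\text{for all }S.\tag{A.1}$$

Next we show $B^2\ge1/2$. Two of the $n+1$ unit vectors $u_i=V_i/\|V_i\|$ satisfy $u_i^\top u_j\ge-1/n$. Take $\xi$ supported on $\{i,j\}$ with $V\xi=u_i-u_j$, and take $\psi=|\cdot|$. Then $V\psi(\xi)=u_i+u_j$ is orthogonal to $V\xi$, so $B^2\ge(n-1)/(n+1)\ge1/2$.

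Now we show $A^2\le5B^2$. Let $\|V\xi\|=1$, and write $\psi(\xi)=a\xi+\zeta$ with $V\zeta\perp V\xi$. Then $\|V\zeta\|\le B$. If $|a|>1$, then for all $i,j$,
$$|\zeta_i-\zeta_j|\ge(|a|-1)|\xi_i-\xi_j|\ge(|a|-1)|\psi(\xi_i)-\psi(\xi_j)|.$$
So $(|a|-1)\psi(\xi)$ is a 1-Lipschitz image of $\zeta$. The distance from $V\psi(\xi)$ to $\mathbb RV\zeta$ is $|a|$, and the definition of $B$ gives $|a|(|a|-1)\le B\|V\zeta\|\le B^2$. Since $B>2/3$, this forces $|a|\le2B$. Hence $A^2\le5B^2$.

Take $(\xi,\psi)$ attaining $B$, and put $f=V\xi$, $h=V\psi(\xi)/A$, $x=f+h$ and $y=f-h$. By (A.1),
$$x^\top M_Sy=\|M_Sf\|^2-\|M_Sh\|^2\ge0.$$
Also $x^\top y=1-\|h\|^2\le4/5$, while $x$ and $y$ span a parallelogram of area $2B/A\ge2/\sqrt5$. The cotangent of their angle is thus at most $2/\sqrt5$, so its cosine is at most $2/3$. Normalize $x$ and $y$. For the last assertion, replace $y$ by $y+tx$ with a suitable $t>0$ and normalize again. ∎

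**Proof of Theorem 3.3(i).** We may assume $p=n+q$. Apply Theorem 3.1 to $V_q,\dots,V_p$ to obtain $x,y$. The unit vectors $f=sx+ty$ with $s,t>0$ and $1/2\le s/t\le2$ form an arc whose length is bounded below. They satisfy $\|M_Sf\|\ge\|M_Sx\|/3$ whenever $S$ avoids $[q-1]$.

Choose $f$ on this arc whose angles with $x$ and with each nonzero $V_j$, $j<q$, have sine at least some $c_q>0$. Take a $(q+1)$-dimensional space containing $x,y,V_1,\dots,V_{q-1}$. Let $X$ be an orthonormal basis of the complement of $f$ in that space, and put $Y=f$ and $\alpha=0$.

Suppose $S$ is as in Definition 1, and let $\sigma=\sigma_{\min}(M_SX)>0$. Each of the unit vectors $w=x$ and $w=V_j/\|V_j\|$, $j<q$, satisfies $\|M_Sw\|\ge(c_q-\epsilon)\sigma$. If $\epsilon<c_q/4$, then $S$ avoids $[q-1]$, and $(c_q-\epsilon)\sigma\le3\|M_Sf\|\le3\epsilon\sigma$. This is a contradiction. ∎

**Proof of Proposition 4.1.** By rotation invariance, $x^\top M_Sy$ is distributed as a sum of at least $\nu$ independent copies of $x_1y_1$. We have $\mathbb Ee^{-sx_1y_1}=((1+sr)^2-s^2)^{-1/2}$, which equals $(1-r^2)^{1/2}$ at $s=r/(1-r^2)$. Apply Markov's inequality and a union bound. ∎

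## B Points in thin slabs

From now on $p\to\infty$ along a sequence, which we thin without further comment. The constants $c,C>0$ do not depend on $p$. For fixed $m,d,\theta$, we consider matrices $G$ with rows $g_1,\dots,g_p\in\mathbb R^m$ satisfying the following conditions.

* **(G1)** The empirical law of the $g_i$ converges weakly to $N(0,I_m)$, $p^{-1}\sum\|g_i\|^2\to m$, and $\max\|g_i\|\le\log p$.
* **(G2)** Any $d$ rows form a matrix with $\sigma_{\min}\ge p^{-\theta}$.
* **(G3)** For all orthonormal $e,e'$ and all $s,t>0$, at most $C(pst+\log p)$ indices satisfy both $|e\cdot g_i|\le s$ and $|e'\cdot g_i|\le t$.

These conditions are preserved by rotations of $\mathbb R^m$ that depend on $p$.

**Lemma B.1.** *If $\theta>d/(m-d+1)$, independent $N(0,I_m)$ rows satisfy (G1)–(G3) with probability tending to one, the limits in (G1) holding at some deterministic rate. The same is true if each row is conditioned on an event whose probability tends to one.*

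*Proof.* (G1) follows from the law of large numbers and the Gaussian tail bound. The rest uses only that the density is at most twice the Gaussian density.

If $d$ rows have $\sigma_{\min}\le t$, one of them is within $\sqrt d\,t$ of the span of the others. This has probability at most $Ct^{m-d+1}$, so a union bound gives (G2).

For (G3), it suffices to consider dyadic $s,t\in[p^{-2},2\log p]$ and pairs $(e,e')$ in a $p^{-3}$-net. This leaves polynomially many regions, each of probability at most $Cst$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ once $x$ is at least six times its mean. A union bound finishes the proof. ∎

Call a law $\mu$ of $w=(g,z)$ *admissible* if $g\sim N(0,I_m)$, $\mathbb E\|z\|^2<\infty$ and $\mathbb Egz^\top=0$. Suppose that (G1) holds and that $Z$, with rows $z_i$, satisfies $\|Z\|^2=O(p)$ and $G^\top Z=o(p)$. Then the empirical laws of $w_i=(g_i,z_i)$ are tight. Every limit is admissible, because (G1) makes $\|g\|^2$, and hence $gz^\top$, uniformly integrable.

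The first step of the next proof is a discrete version of the energy method for projections and slices (Kaufman, 1968; Mattila, 1995).

**Lemma B.2.** *Assume (G3), and let the empirical law of the $w_i$ converge to an admissible $\mu$. Let $L$ be the smallest subspace containing $z$ almost surely. Let $\Pi$ be the projection onto a fixed subspace $E\subseteq\mathbb R^m$ with $\dim E\ge\max(3,2\dim L+1)$. Let $p^{-1+c}\le\tau\to0$, and let $a_i\in E$ and $s_i\in\mathbb R$ satisfy*
$$\max_i\|a_i-\Pi g_i\|^2=o(\tau/\log p),\qquad\max_i|s_i|\to0.$$
*Given a Lebesgue-null set $\mathcal N\subset E$, there are a subsequence, a vector $\gamma\in E\setminus\mathcal N$ with $0<\|\gamma\|\le1$, and finitely many points spanning $\gamma^\perp\times L$, with the following property. Every neighborhood of each point eventually contains $w_i$ for at least $p\tau/\log^2p$ indices $i$ with $|\gamma\cdot a_i-s_i|\le\tau$.*

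Here $\gamma^\perp$ is a hyperplane of $\mathbb R^m$.

*Proof. Step 1.* Let $Q$ be the law of $(w,\gamma)$ when $w\sim\mu$ and, given $w$, $\gamma$ is standard Gaussian on $E\cap g^\perp$. We show that, along a subsequence, $Q$-almost every pair $(w,\gamma)$ has the stated neighborhood property.

Fix a continuous $\phi\ge0$ with compact support in $\{\Pi g\ne0\}$. Let $k_\lambda$ be the $N(0,\lambda^2)$ density, and put $\lambda_p=\tau/\log p$. For $\gamma$ standard Gaussian on $E$, define
$$D_p(\gamma)=\frac1p\sum_i\phi(w_i)k_{\lambda_p}(\gamma\cdot a_i-s_i),\qquad D^\lambda(\gamma)=\int\phi(w)k_\lambda(\gamma\cdot g)\,d\mu.$$
The expectation of $k_\lambda(\gamma\cdot a-s)k_{\lambda'}(\gamma\cdot a'-s')$ is a centered bivariate normal density evaluated at $(s,s')$. Its covariance matrix has determinant
$$\Delta=\|a\wedge a'\|^2+\lambda^2\|a'\|^2+\lambda'^2\|a\|^2+\lambda^2\lambda'^2,$$
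where $\|a\wedge a'\|$ is the area spanned by $a$ and $a'$. Taking $a=\Pi g$ and $a'=\Pi g'$, put
$$I(\lambda,\lambda')=\frac1{2\pi}\iint\phi(w)\phi(w')\Delta^{-1/2}\,d\mu\,d\mu.$$
Since $\dim E\ge3$, $I(0,0)$ is finite. For fixed $\lambda>0$ we have $\mathbb E(D^\lambda)^2=I(\lambda,\lambda)$, and weak convergence gives $\mathbb ED_pD^\lambda\to I(0,\lambda)$.

The $(i,j)$ term of $\mathbb ED_p^2$ is at most $Cp^{-2}/(\|a_i\wedge a_j\|+\lambda_p)$. Fix $j$ with $\phi(w_j)>0$, and apply (G3) to two orthonormal vectors of $E$ orthogonal to $a_j$. At most $Cpt^2+o(p\lambda_p)$ indices $i$ then have $\|a_i\wedge a_j\|\le t$, uniformly in $j$ and $t$. Summing over dyadic scales from $\lambda_p$ to $t$, these pairs contribute at most $Ct+o(1)$. By weak convergence, the other pairs contribute at most $I(0,0)+o(1)$. As $t$ is arbitrary,
$$\limsup_p\mathbb E(D_p-D^\lambda)^2\le I(0,0)-2I(0,\lambda)+I(\lambda,\lambda).$$
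The right side tends to zero with $\lambda$, by monotone convergence. So $D_p$ converges in $L^2$ to some $D$, and almost everywhere along a subsequence.

For continuous $\psi$ with compact support, passing to the limit in $\mathbb E\psi D_p$ gives
$$\mathbb E\psi(\gamma)D(\gamma)=\int\frac{\psi(\gamma)\phi(w)}{\sqrt{2\pi}\,\|\Pi g\|}\,dQ.$$
This is an equality of finite measures, so it extends to all Borel $\psi\ge0$. Apply it to the indicator of the set where $D=0$ or convergence fails. We find that $D_p(\gamma)$ has a positive limit for $Q$-almost every $(w,\gamma)$ with $\phi(w)>0$.

The indices with $|\gamma\cdot a_i-s_i|>\tau$ contribute $o(1)$ to $D_p$ in total. Every other index contributes at most $C\log p/(p\tau)$. This gives the required count within the support of $\phi$. A diagonal argument over countably many $\phi$, adapted to a base of neighborhoods, completes the step.

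*Step 2.* Put $l=\dim E-1$. Take independent $N(0,I_m)$ vectors $\xi_1,\dots,\xi_l$ and $\zeta_1,\dots,\zeta_{m-\dim E}$, and form the family
$$\xi_j\ \ (j\le l),\qquad\frac{\xi_{2j-1}+\xi_{2j}}{\sqrt2}\ \ (j\le\dim L),\qquad\Pi\xi_1+(I-\Pi)\zeta_j\ \ (j\le m-\dim E).$$
Each member is standard Gaussian. Almost surely the family spans a hyperplane containing $E^\perp$. Let $\gamma$ be a unit normal to it, multiplied by an independent uniform variable on $[-1,1]$. To each member $g$ attach a vector $z$ drawn from $\mu(\cdot\mid g)$, conditionally independently.

Given a member $g$, the law of $\gamma$ is rotation invariant on $E\cap g^\perp$, and its length has a density. So each pair $((g,z),\gamma)$ has a law that is absolutely continuous with respect to $Q$. Step 1 therefore applies to all members almost surely. Likewise $\gamma$ has a density on $E$, so $\gamma\notin\mathcal N$ almost surely.

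Let $z,z',z''$ be attached to $\xi_{2j-1}$, $\xi_{2j}$ and their normalized sum, and put $\delta_j=z+z'-\sqrt2z''$. The span of our points contains $(0,\delta_j)$, and the $\delta_j$ are independent and identically distributed.

For nonzero $v\in L$, put $s^2=\mathbb E(v\cdot z)^2>0$ and $b=\mathbb E(v\cdot z)$. By admissibility, the Hermite expansion of $\mathbb E[v\cdot z\mid g]$ has no linear term. Correlation $1/\sqrt2$ multiplies the terms of degree $k$ by $2^{-k/2}$, so $\mathbb E(v\cdot z)(v\cdot z'')\le(s^2+b^2)/2$. Hence
$$\mathbb E(v\cdot\delta_j)^2\ge4s^2+2b^2-2\sqrt2(s^2+b^2)\ge(6-4\sqrt2)s^2>0.$$
Thus the law of $\delta_j$ is not carried by a proper subspace of $L$, and with positive probability the $\delta_j$ span $L$. On that event our points span $\gamma^\perp\times L$. ∎

## C Proof of Theorem 3.3(ii)

**Proposition C.1.** *Assume (G1)–(G3) with $m\ge3d+1$. Fix $a>1/2+\theta$ and $\kappa>0$ with $a+2\kappa<1$. Let $Z=(f,H)\in\mathbb R^{p\times d}$, where $f$ is one column, satisfy $cI\preceq Z^\top Z/p\preceq CI$ and $G^\top Z=o(p)$. Along a subsequence there are sets $R$ with $|R|\to\infty$ and vectors $\beta=O(p^a)$ such that*
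$$\|f-G\beta\|_R=o(p^\kappa),\qquad\inf_{\|v\|=1,\ b}\|Hv-Gb\|_R\ge cp^\kappa.$$

*Proof. Step 1: classes of large rows.* We construct index sets $\mathcal C_1,\dots,\mathcal C_d$ and heights $\ell_j\ge c$ such that
$$|\mathcal C_j|\,\ell_j^2\ge cp/\log p,\qquad\ell_j\le\|z_i\|\le2\ell_j\ \text{ and }\ \|g_i\|\le C\|z_i\|\quad(i\in\mathcal C_j).$$
They will also satisfy, for all choices $i_j\in\mathcal C_j$ and all unit vectors $u$,
$$\max_j|z_{i_j}\cdot u|/\|z_{i_j}\|\ge c.\tag{C.1}$$

Suppose unit vectors $e_1,\dots,e_{j-1}$ have been chosen, and take a unit vector $u$ orthogonal to them. For a small constant $c_1$, the indices with $|z_i\cdot u|\le c_1(1+\|g_i\|+\|z_i\|)$ account for at most half of $\|Zu\|^2$. Split the other indices by the dyadic size of $\|z_i\|$, which has $O(\log p)$ possible values. Split them further by the cell containing $z_i/\|z_i\|$ in a fixed finite partition of the sphere.

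Let $\mathcal C_j$ be the class with the largest $\sum\|z_i\|^2$, and let $e_j$ be the direction of one of its members. Then $|\det(e_1,\dots,e_d)|\ge c_1^d$. If the cells are small enough in terms of $c_1$ and $d$, (C.1) follows. In particular, the classes are disjoint.

*Step 2: a slab meeting every class.* Put $K=p^a$ and $\eta=p^{-\delta}$, where $0<\delta<1-a-2\kappa$. Independently, choose anchors $i_j$ uniformly from $\mathcal C_j$ and numbers $\omega_j$ uniformly from $[-\eta,\eta]$. Let $\beta_0$ be the shortest solution of
$$\beta_0\cdot g_{i_j}=f_{i_j}+\omega_j,\qquad j\le d.$$
By (G2), $\|\beta_0\|\le Cp^{1/2+\theta}=o(K/\log p)$. Let $E$ be the orthogonal complement of the $g_{i_j}$. Put $\beta=\beta_0+K\gamma$, with $\gamma$ uniform on the unit ball of $E$. The *slab* is the set of indices with $|f_i-\beta\cdot g_i|\le\eta$, and $N_j(\beta)$ is the number of them in $\mathcal C_j$.

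Condition on all $(i_k,\omega_k)$ with $k\ne j$. Then $\beta$ lies in an affine space of dimension $m-d+1$, and $\|\beta\|\le2K$. Given also $i_j$, its density there is at most $C\log p/(\eta K^{m-d})$, and it vanishes unless $i_j$ is in the slab. Averaging over $i_j$ bounds the density by
$$\frac{CN_j(\beta)\log p}{|\mathcal C_j|\,\eta K^{m-d}}.$$
Integrating over the ball of radius $2K$ gives
$$\mathbb P\big(N_j(\beta)<p^{2\kappa}/\ell_j^2\big)\le\frac{Cp^{2\kappa}K\log^2p}{p\eta}\to0.$$

We can therefore fix the anchors and the $\omega_j$ so that these probabilities, now over $\gamma$ alone, tend to zero. Rotate $\mathbb R^m$ so that $E$ does not depend on $p$, and thin the sequence until the probabilities are summable. Then every $\gamma$ in the unit ball, outside a null set $\mathcal N$, eventually satisfies $N_j(\beta)\ge p^{2\kappa}/\ell_j^2$ for all $j$.

*Step 3: the set $R$.* Pass to a limit law $\mu$. Apply Lemma B.2 with this $\mathcal N$ and with
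$$a_i=\Pi g_i,\qquad s_i=(f_i-\beta_0\cdot g_i)/K,\qquad\tau=\eta/K.$$
The dimension condition holds because $m-d\ge2d+1$. The condition $|\gamma\cdot a_i-s_i|\le\tau$ is exactly membership in the slab, and $p\tau/\log^2p\gg p^{2\kappa}$.

Build $R$ from two kinds of groups of slab indices. For each spanning point, take $\lceil p^{2\kappa}\rceil$ indices whose $w_i$ converge uniformly to that point. For each $j$, take $\lceil p^{2\kappa}/\ell_j^2\rceil$ indices from $\mathcal C_j$. Then $|R|\asymp p^{2\kappa}$, and $\|f-G\beta\|_R\le\eta|R|^{1/2}=o(p^\kappa)$.

Suppose that $\|Hv-Gb\|_R=o(p^\kappa)$ along a subsequence, with $\|v\|=1$. Write $b=t\beta+b'$ with $b'\perp\beta$, and put
$$u=(-t,v)/\sqrt{1+t^2},\qquad b''=b'/\sqrt{1+t^2}.$$
Since $Hv-tf-Gb'=(Hv-Gb)-t(f-G\beta)$, we have $\|Zu-Gb''\|_R=o(p^\kappa)$.

Each group of the first kind thus contains an index with $z_i\cdot u-g_i\cdot b''\to0$. Their $g_i$ converge to a spanning set of $\gamma^\perp$, while $b''\perp\beta$ and $\beta/K\to\gamma$. So $b''$ is bounded. Any limit of $(u,b'')$ satisfies $b''\in\gamma^\perp$ and $z\cdot u=g\cdot b''$ on $\gamma^\perp\times L$. Taking $z=0$ shows that $b''\to0$.

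The $j$th group of the second kind contains an index with $z_i\cdot u-g_i\cdot b''=o(\ell_j)$. There $\|g_i\|\le C\|z_i\|$, so $z_i\cdot u=o(\|z_i\|)$. This holds for every $j$, contradicting (C.1). ∎

**Proof of Theorem 3.3(ii).** Put $d=q+1$, $m=3d+1$ and $p=n+m$. Choose $\theta$ with $d/(2d+2)<\theta<1/2$, and then $a,\kappa$ as in Proposition C.1.

The whitened pool has orthonormal rows and a uniformly distributed kernel. Universality is invariant under orthogonal maps of $\mathbb R^n$. So we may take the pool to be the matrix $U$ of Lemma 2.1 for a standard Gaussian $\bar G=G$.

If the theorem failed, Lemma B.1 would give a sequence of realizations satisfying (G1)–(G3), together with $\epsilon$-regular data and targets violating Definition 1. The matrix $Z=\sqrt p\,U^\top(Y-X\alpha,X)$ satisfies the hypotheses of Proposition C.1. For $S=R^c$, Lemma 2.1 gives
$$\|M_S(Y-X\alpha)\|=o(\sigma_{\min}(M_SX)),\qquad\sigma_{\min}(M_SX)>0.$$
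Moreover $n-q-|S|=|R|-m-q\to\infty$. Removing redundant columns from $S$ gives full rank without changing $M_S$. This is a contradiction. ∎

## D Proof of Theorem 3.2

### D.1 The pool

Put $p=n+2$, $m=31$, $d=2$, $\theta=0.08$ and $\rho=p^{-0.48}$. Let $\Lambda:\mathbb R^{31}\to\mathbb R^{29}$ drop the first two coordinates, and let $g_i^0$ be the projection of $g_i$ onto $\ker\Lambda$. By Lemma B.1, we can choose $G$ satisfying (G1)–(G3) with $\|g_i^0\|\ge p^{-0.005}$ for all $i$. Apply Lemma 2.1 to
$$\bar G=\begin{pmatrix}G\\ \rho\Lambda\end{pmatrix}\in\mathbb R^{(p+29)\times31},$$
and let $V^{(n)}$ consist of the first $p$ columns of $U$.

Write vectors of $\mathbb R^{p+29}$ as $\bar h=(h,h^\circ)$, with $h\in\mathbb R^p$. For $R\subseteq[p]$ and $S=[p]\setminus R$, Lemma 2.1 gives $\|M_Sx\|=N_R(U^\top x)$, where
$$N_R(\bar h)^2=\min_b\big\{\|h-Gb\|_R^2+\|h^\circ-\rho\Lambda b\|^2\big\}.$$

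Suppose that Definition 1 fails, for some fixed $\epsilon$, along a sequence of data $(y,x)$ and targets $\alpha$. Let $\mathcal P=U^\top\operatorname{span}(x,y)$, and let $\bar f$ be $U^\top(y-\alpha x)$ rescaled to norm $\sqrt p$. It suffices to find, along a subsequence, a vector $\bar h\in\mathcal P$ of norm $\sqrt p$ and a set $R$ with $|R|\ge\nu:=\lceil3+1/\epsilon\rceil$ such that
$$N_R(\bar h)>0,\qquad N_R(\bar f)=o(N_R(\bar h)).\tag{D.1}$$
Indeed, regularity makes $\bar h$ a combination of $\bar f$ and $\sqrt p\,U^\top x$ with bounded coefficients. So (D.1) implies $\|M_Sx\|>0$ and $\|M_S(y-\alpha x)\|=o(\|M_Sx\|)$. After removing redundant columns, at least $|R|-3$ degrees of freedom remain.

Every $\bar h\in\mathcal P$ of norm $\sqrt p$ satisfies $G^\top h=-\rho\Lambda^\top h^\circ=o(p)$. We distinguish two cases according to the size of $f^\circ$.

### D.2 The case $\|f^\circ\|\le p^{0.13}$

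Choose $\bar h\perp\bar f$. Then $\|f\|^2\sim p$ and $f\cdot h=o(p)$.

Suppose first that $\|h\|\ge c\sqrt p$. Apply Proposition C.1 to $(f,h)$ with $a=0.6$ and $\kappa=0.15$. It gives $N_R(\bar h)\ge cp^{0.15}$, while
$$N_R(\bar f)\le\|f-G\beta\|_R+\|f^\circ\|+\rho\|\beta\|=o(p^{0.15}).$$

Otherwise we may assume $\|h\|=o(\sqrt p)$, so that $\|h^\circ\|\sim\sqrt p$. By (G1) and Markov's inequality, we can choose $R$ of a fixed size at least $\nu$, on which $g_i,f_i,h_i$ are bounded and $\sigma_{\min}(G_R)\ge c$. Taking $b=0$ gives $N_R(\bar f)=O(p^{0.13})$. Treating $\|b\|\le\sqrt p$ and $\|b\|>\sqrt p$ separately gives $N_R(\bar h)\ge c\sqrt p$. In both situations (D.1) holds.

### D.3 The case $\|f^\circ\|>p^{0.13}$

Choose $\bar h$ with $h^\circ\perp f^\circ$, and put
$$u=\Lambda^\top f^\circ/\|f^\circ\|,\qquad K=\|f^\circ\|/\rho\in[p^{0.61},p^{0.98}],\qquad E=\ker\Lambda\oplus\mathbb Ru.$$
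After rotating the last 29 coordinates, $u$ does not depend on $p$. Any $\beta\in E$ with $\beta\cdot u=K$ satisfies $\rho\Lambda\beta=f^\circ$, and hence $N_R(\bar f)\le\|f-G\beta\|_R$.

We use the following observation for such $\beta$. Suppose that $R$ contains a set $R_0$ on which $h_i=O(1)$ and $|\beta\cdot g_i|\le2\log p$, and that
$$\|b'\|\le C\max_{i\in R_0}|b'\cdot g_i|\quad\text{for all }b'\perp\beta.\tag{D.2}$$
If $N_R(\bar h)=O(1)$, then its minimizer $b=t\beta+b'$, with $b'\perp\beta$, satisfies
$$t=O(p^{-0.13}),\qquad b'=O(1),\qquad h^\circ=O(1).\tag{D.3}$$
To see this, note that (D.2) gives $\|b'\|\le C(1+|t|\log p)$. The penalty term then gives
$$\max(\|h^\circ\|,|t|\,\|f^\circ\|)\le\|h^\circ-tf^\circ\|\le C+\rho\|b'\|.$$
These two inequalities imply (D.3).

Now pass to an admissible limit $\mu$ of the empirical laws of $(g_i,h_i)$.

*Subcase 1: $h$ is not almost surely zero under $\mu$.* Discard the $o(p)$ indices with $|f_i|>\log p$, which changes neither $\mu$ nor (G3). Apply Lemma B.2 with $L=\mathbb R$, $\dim E=3$, and
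$$a_i=\Pi g_i-f_iu/K,\qquad s_i=0,\qquad\tau=p^{-0.01}/K,\qquad\mathcal N=E\cap u^\perp.$$
Put $\beta=K\gamma/(\gamma\cdot u)$. The indices supplied by the lemma satisfy
$$\beta\cdot g_i-f_i=\frac{K\,\gamma\cdot a_i}{\gamma\cdot u}\to0.$$
Let $R=R_0$ contain $\nu$ such indices converging to each spanning point. Then $N_R(\bar f)\to0$, and the hypotheses of the observation hold.

If $N_R(\bar h)\to0$ along a subsequence, (D.3) gives $h_i-b'\cdot g_i\to0$ on $R$, with $b'$ bounded. In the limit, a functional $(g,h)\mapsto h-b'\cdot g$ vanishes on $\gamma^\perp\times\mathbb R$, which is impossible. So $N_R(\bar h)\ge c$, and (D.1) holds.

*Subcase 2: $h=0$ almost surely under $\mu$.* If $\|h\|\ge\sqrt p/2$, we can choose an index $*$ with
$$\frac{|h_*|}{1+\|g_*\|}\to\infty,\qquad|f_*|\le4|h_*|.\tag{D.4}$$
Indeed, for each fixed $C$, the indices with $|h_i|\le C(1+\|g_i\|)$ contribute $o(p)$ to $\|h\|^2$, by uniform integrability. Those with $|h_i|<|f_i|/4$ contribute at most $p/16$. If instead $\|h\|<\sqrt p/2$, then $\|h^\circ\|\to\infty$, and we let $*$ be any index.

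Put
$$\beta_0=Ku+(f_*-Ku\cdot g_*)\,g_*^0/\|g_*^0\|^2,$$
so that $K\le\|\beta_0\|\le p^{0.99}$. Let $e\in\ker\Lambda$ be a unit vector orthogonal to $g_*$. Every $\beta=\beta_0+se$ lies in $E$ and satisfies $\beta\cdot u=K$, $\beta\cdot g_*=f_*$ and $\|\beta\|\ge\|\beta_0\|$.

At least $cp$ indices have $\|g_i\|,|f_i|,|h_i|\le C$ and $|e\cdot g_i|\ge1$. For each of them, the solution $s_i$ of $(\beta_0+s_ie)\cdot g_i=f_i$ has $|s_i|\le C\|\beta_0\|$. By the pigeonhole principle, some $s$ is within distance one of at least $cp/\|\beta_0\|$ of the $s_i$. Call the corresponding indices *good*, and take $\beta=\beta_0+se$. Good indices satisfy $|\beta\cdot g_i-f_i|\le C$, and hence $|\beta\cdot g_i|\le C$.

By (G3), for any unit vector $e'\perp\beta$, at most $C(p\delta/\|\beta_0\|+\log p)$ good indices have $|e'\cdot g_i|\le\delta$. Since $p/\|\beta_0\|\ge p^{0.01}$, this is fewer than half of them when $\delta$ is a small constant. So we can select $m-1$ good indices in turn, such that the projection of each $g_i$ onto $\beta^\perp$ is at distance more than $\delta$ from the span of the earlier projections. They form a set $R_0$ satisfying (D.2).

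Let $R$ consist of $R_0$, the index $*$, and $\nu$ further good indices. Then $N_R(\bar f)=O(1)$. Suppose that $N_R(\bar h)=O(1)$ along a subsequence. By (D.3), $h^\circ$ is bounded, so $*$ was chosen as in (D.4). The residual at $*$ gives
$$h_*=tf_*+b'\cdot g_*+O(1)=o(|h_*|),$$
which is absurd. So $N_R(\bar h)\to\infty$, and (D.1) holds in this last case as well. ∎
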